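\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetArgSty{textnormal}
\AddToHook{env/proof/end}{\leavevmode\qed}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Dense}{\textnormal{\textsc{Dense}}}
\newcommand{\Fill}{\textnormal{\textsc{Fill}}}

\title{Min-Sum Set Cover with Conflicts:\\ The Exact Approximation Threshold for Every Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Min-Sum Set Cover with Conflicts}
\institute{}

\begin{document}
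\maketitle

\begin{abstract}
In \textsc{Parallel Min-Sum Set Cover}, sets are executed without preemption on $m$ machines so as to minimize the weighted sum of the covering times of the elements. We study this problem when some sets are in conflict and may not run at the same time, and we determine its approximation threshold for every fixed $m$. Let $\Lambda_1=1$ and $\Lambda_{m+1}=1+\Lambda_m e^{-1/\Lambda_m}$, so that $\Lambda_m=\sqrt m+\cO(1)$. For fixed $m$ and $\epsilon>0$ we give a deterministic polynomial-time $(4\Lambda_m+\epsilon)$-approximation on unrelated machines. Unless $P=NP$, the ratio $4\Lambda_m-\epsilon$ cannot be achieved even on identical machines. The same sequence governs two related problems with conflicts. For \textsc{Parallel Densest Subfamily} the threshold is $\Lambda_m$. If the elements have due dates, which the algorithm may exceed by a factor arbitrarily close to $1$, then the threshold for the fraction of the optimal on-time weight is $1-e^{-1/\Lambda_m}$.
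\end{abstract}

\section{Introduction}

Suppose that a town is being connected to a fibre network. The households form a universe $\cU$. Each possible excavation connects some set of households and takes a known amount of time. There are $m$ crews, and we want the average household to wait as little as possible. This is the \textsc{Parallel Min-Sum Set Cover} (PMSSC) problem of Szyfelbein~\cite{Szy}, who gave approximation ratios that do not depend on $m$.

In that model the crews never get in each other's way. In practice, two excavations may need the same drill, or together they may cut off a district. Such excavations are in \emph{conflict}: both may be carried out, but not at the same time. We call the resulting problem \textsc{PMSSC with Conflicts} (CPMSSC).

Two bounds for CPMSSC follow at once from earlier work. The single-machine problem is hard to approximate within $4-\epsilon$~\cite{FLT}. On the other hand, executing the sets of a schedule one at a time, in the order of their finish times, loses a factor of at most $m$. Hence the single-machine greedy algorithm~\cite{FLT,MBMW} is a $4m$-approximation. We close the gap between $4$ and $4m$ for every fixed $m$.

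\subsection{Our results and techniques}

Define
\[
\Lambda_1=1,\qquad \Lambda_{h+1}=1+\Lambda_h\cdot e^{-1/\Lambda_h}.
\]

\begin{theorem}\label{thm:main}
Fix $m\geq1$ and $\epsilon>0$. CPMSSC on $m$ unrelated machines has a deterministic polynomial-time $(4\Lambda_m+\epsilon)$-approximation algorithm. Unless $P=NP$, it has no polynomial-time $(4\Lambda_m-\epsilon)$-approximation algorithm, even for identical machines, uniform weights and polynomially bounded processing times.
\end{theorem}

The first values of the threshold, rounded to three decimals, are as follows.
\[
\begin{array}{c|cccccc}
m&1&2&3&4&5&\text{large}\\ \hline
\ 4\Lambda_m\ &\quad4\quad&\ 5.472\ &\ 6.634\ &\ 7.630\ &\ 8.517\ &\ 4\sqrt m+\cO(1)
\end{array}
\]
Without conflicts, any number of identical machines admits a ratio below $6.33$~\cite{Szy}. So conflicts make the problem strictly harder already on three machines.

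We prove somewhat more than Theorem~\ref{thm:main}.
\begin{itemize}
\item The algorithm handles any downward-closed rule saying which sets may run together. This includes any number of renewable resources.
\item If the processing times take at most $s$ distinct values, then the threshold is $4\Lambda_{\min\{m,s\}}$.
\item The version of \textsc{Parallel Densest Subfamily} with conflicts has threshold $\Lambda_m$. Thus the reduction of~\cite{Szy} to this subproblem, which loses a factor of~$4$, yields an optimal algorithm here.
\item Due dates on the elements were proposed for further study in~\cite{Szy}. We cover a $1-e^{-1/\Lambda_m}-\epsilon$ fraction of the optimal on-time weight while exceeding the due dates by a factor of at most $1+\epsilon$. Unless $P=NP$, the constant $1-e^{-1/\Lambda_m}$ cannot be increased.
\end{itemize}

The recurrence has a simple explanation. Suppose that we can find a $\Lambda$-approximately densest schedule on $h$ machines. Consider an optimal schedule on $h+1$ machines in which one machine runs long sets and the others run short ones. We may guess a long set and greedily fill the time beside it. This collects the value of the long set, but it can miss an $e^{-1/\Lambda}$ fraction of the value of the short ones, because the conflicts tie us to one group of short sets for a long time. We may also ignore the long sets and approximate the density of the short ones within $\Lambda$. The better of the two options has ratio $1+\Lambda e^{-1/\Lambda}$.

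In Section~\ref{sec:scheme} we show that this reasoning applies to every schedule with a loss of only $1+\epsilon$. Sets of comparable length may overlap in any way, so the role of a long set is taken by a group of constant size, and the gaps beside this group are filled in many interleaved rounds. Section~\ref{sec:due} applies the same procedure to due dates. In Section~\ref{sec:hard} we compose a hard \textsc{Maximum Coverage} instance with itself. The weights are chosen so that the two options above are equally good at every level and no combination of them is better.

\subsection{Related Work}

Feige, Lov\'asz and Tetali~\cite{FLT} proved that the threshold of \textsc{Min-Sum Set Cover} is $4$, and Munagala et al.~\cite{MBMW} extended the upper bound to sets with costs. The principle that an $\alpha$-approximately densest choice gives a $4\alpha$-approximation appears in the work of Bar-Noy et al.~\cite{BBHST} on sum colouring, and in general form in that of Happach et al.~\cite{HHL}. Szyfelbein~\cite{Szy} carried it over to parallel machines. He obtained ratios below $6.33$ and $10.02$ for identical and unrelated machines, and he also treated precedence constraints. His results allow $m$ to be part of the input. With conflicts some restriction on $m$ is unavoidable: for unbounded $m$ the problem contains sum colouring of $k$-vertex graphs, which is hard to approximate within $k^{1-\epsilon}$ unless $NP=ZPP$~\cite{BBHST}.

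Conflicts have been studied extensively when every job must be executed. Garey and Graham~\cite{GG} showed that list scheduling approximates the makespan within $(m+1)/2$ under any number of resource constraints. Baker and Coffman~\cite{BC} considered unit jobs with a conflict graph. Even et al.~\cite{EHKR} considered jobs of different lengths and proved APX-hardness on two machines. Min-sum objectives on several classes of conflict graphs are treated by Gandhi et al.~\cite{GHKS}, and resource constraints with small demands by Azar et al.~\cite{ADS}. We are not aware of published work that combines conflicts with a min-sum covering objective.

Several of our tools are borrowed. Recursive greedy algorithms go back to work on directed Steiner trees and orienteering~\cite{CCC,CP}. We separate time scales by the shifting technique of Hochbaum and Maass~\cite{HM}. Filling many positions in interleaved greedy rounds is in the spirit of Streeter et al.~\cite{SGK}. The lower bound starts from Feige's theorem~\cite{Feige}, in the form proved by Ezra et al.~\cite{EFS}. Composing a covering instance along a tree is an idea of Halperin and Krauthgamer~\cite{HK}, and the factor $4$ is obtained from differently weighted copies, as in~\cite{FLT}.

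\subsection{Motivation and Applications}

Conflicts arise in the applications that were suggested for PMSSC in~\cite{Szy}.
\begin{enumerate}
\item \textbf{Testing.} Two tests that write to the same database cannot run together. A test suite often mixes tests that take hours with tests that take milliseconds. Our results show that such a mix of time scales is what makes conflicts expensive.
\item \textbf{Fault diagnosis.} A measurement in a power grid may require a line to be switched off. This rules out simultaneous measurements that depend on the same line.
\item \textbf{Feature release.} Two teams cannot rewrite the same module at once, even if they work on different features.
\end{enumerate}

\section{Preliminaries}

An instance consists of a universe $\cU$ of $n$ elements with positive rational weights $w$, and an indexed family $\cS$ of $k$ sets whose union is $\cU$. Each set has a positive integer \emph{cost} $c(S)$, which is its processing time. We are also given a family $\cI\subseteq2^{\cS}$ that lists the groups of sets allowed to run together. It is closed under taking subsets, it contains all singletons, and its members have size at most $m$. Throughout the paper $m$ is a constant, so $|\cI|\leq(k+1)^m$ is polynomial.

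This formulation covers both machine models.
\begin{enumerate}
\item \textbf{Identical machines.} Here $\cI$ consists of the independent sets of size at most $m$ in a conflict graph. If at most $m$ sets run at any moment, then they can be assigned to $m$ machines greedily by start time.
\item \textbf{Unrelated machines.} We make one copy of each set for each machine, with the corresponding cost. In addition to the given conflicts, any two copies that use the same machine are in conflict.
\end{enumerate}

An \emph{execution} of $S$ occupies an interval $[t,t+c(S))$ with $t\geq0$. A \emph{schedule} $\sigma$ is a finite collection of executions such that those running at any moment belong to distinct sets, and these sets form a member of $\cI$. A set may be executed several times. This does not change the problem, since we can delete all executions of a set, or of its copies, except the one that finishes first.

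We write $\Cmax(\sigma)$ for the last finish time in $\sigma$. The \emph{busy time} $|\sigma|$ is the measure of the union of its intervals. For $R\subseteq\cU$, let $\cov(\sigma,R)$ be the set of elements of $R$ contained in some set executed in $\sigma$, and let $\cov(\sigma)=\cov(\sigma,\cU)$. Let $\sigma_{\leq t}$ consist of the executions that finish by time $t$. The \emph{covering time} $\ct(\sigma,u)$ is the least $t$ with $u\in\cov(\sigma_{\leq t})$. CPMSSC asks for a schedule that covers $\cU$ and minimizes
\begin{equation}\label{eq:cost}
\cost(\sigma)=\sum_{u\in\cU}w(u)\cdot\ct(\sigma,u)=\int_0^\infty w\bigl(\cU\setminus\cov(\sigma_{\leq t})\bigr)\,dt .
\end{equation}
In \textsc{Parallel Densest Subfamily with Conflicts} (CPDS) we are also given a nonempty $R\subseteq\cU$, and we seek a nonempty schedule that maximizes
\[
\Delta(\sigma,R)=\frac{w(\cov(\sigma,R))}{\Cmax(\sigma)}.
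\]
An $\alpha$-approximation for CPDS returns a value of at least $\OPT/\alpha$.

We fix a bound $s\in\{1,2,\dots,\infty\}$ on the number of distinct costs, where $s=\infty$ means no restriction. In all theorems below,
\[
h=\min\{m,s\}.
\]

\begin{lemma}\label{lem:growth}
The sequence $\Lambda_i$ is strictly increasing and $\Lambda_i=\sqrt i+\cO(1)$.
\end{lemma}
\begin{proof}
Let $x=1/\Lambda_i\leq1$. The difference $\Lambda_{i+1}-\Lambda_i=(e^{-x}-1+x)/x$ lies between $x/2-x^2/6>0$ and $x/2$. Hence $1-x/3\leq\Lambda_{i+1}^2-\Lambda_i^2\leq1+x^2/4$. The left inequality gives $\Lambda_i^2\geq2i/3$, so $x=\cO(i^{-1/2})$. Summing both inequalities gives $\Lambda_i^2=i+\cO(\sqrt i)$.
\end{proof}

\section{General scheme of approximating CPMSSC}\label{sec:scheme}

The outer loop is the greedy scheme of~\cite{Szy}. Its guarantee is stated there without conflicts, so we include a short proof.

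\begin{algorithm}[H]
\caption{Greedy scheme for CPMSSC}\label{alg:scheme}
Let $R\gets\cU$ and let $\pi$ be the empty schedule\;
\While{$R\neq\emptyset$}{
Compute an $\alpha$-approximate solution $\sigma$ of CPDS for $R$\;
Shift $\sigma$ by $\Cmax(\pi)$, add it to $\pi$, and set $R\gets R\setminus\cov(\sigma)$\;
}
\Return $\pi$\;
\end{algorithm}

\begin{theorem}\label{thm:scheme}
Algorithm~\ref{alg:scheme} is a $4\alpha$-approximation for CPMSSC.
\end{theorem}
\begin{proof}
Every iteration covers a new element, so there are at most $n$ iterations. Suppose that iteration $i$ starts with the uncovered set $R_i$, occupies the interval $[T_{i-1},T_i)$ of length $\ell_i$, and covers new weight $x_i$. Then
\[
\cost(\pi)\leq Z:=\sum_ix_iT_i=\sum_i\ell_i\,w(R_i).
\]
Let $\sigma^*$ be optimal and let $t\in[T_{i-1},T_i)$. No schedule has density above $\alpha x_i/\ell_i$ with respect to $R_i$. So $\sigma^*_{\leq t/(2\alpha)}$ covers weight at most $tx_i/(2\ell_i)$ in $R_i$, and
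\[
w(R_i)\leq w\bigl(\cU\setminus\cov(\sigma^*_{\leq t/(2\alpha)})\bigr)+\frac{T_ix_i}{2\ell_i}.
\]
Integrating over $t$, summing over $i$ and using~\eqref{eq:cost}, we get $Z\leq2\alpha\cost(\sigma^*)+Z/2$.
\end{proof}

The rest of this section gives a $(\Lambda_h+\epsilon)$-approximation for CPDS.

\subsection{Separating the time scales}

Fix an integer $K\geq11$, which controls the accuracy, and an \emph{offset} $r\in\{0,\dots,K-1\}$. For $b\in\mathbb Z$ let
\[
g_b=K^{r+bK},\qquad F_b=g_{b+1}/K^2.
\]
The intervals $[jg_b,(j+1)g_b)$ with $j\in\mathbb Z$ are called \emph{$b$-cells}, and the intervals $[jF_b,(j+1)F_b)$ are called \emph{$b$-frames}. Each $b$-frame is a union of $K^{K-2}$ $b$-cells. Each $b$-cell is a union of $a$-frames for every $a<b$.

A number $y>0$ belongs to \emph{band} $b$ if
\[
Kg_b\leq y<F_b/K.
\]
It belongs to no band exactly when $\lfloor\log_Ky\rfloor-r$ is congruent to $0$, $-1$, $-2$ or $-3$ modulo $K$. This happens for $4$ of the $K$ offsets. The band of a set is the band of its cost, and sets without a band are ignored.

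The \emph{padded cost} of a set of band $b$ is its cost rounded up to a multiple of $g_b$. The schedules that we construct in this section and the next use padded costs. Restoring the true costs keeps a schedule feasible and does not increase any finish time.

A schedule with padded costs is \emph{tidy} if every execution of band $b$ starts at a multiple of $g_b$ and lies within one $b$-frame. Its \emph{depth} is the largest number of different bands that run at the same moment. The depth is at most $h$.

Let $\sigma$ be a schedule with true costs in which every set has a band, and let $\theta\geq0$. We define $\sigma^\theta$ as follows. For an execution of band $b$ with interval $I$, let $I^\theta=\theta+(1+2/K)\cdot I$. Give the execution its padded cost and start it at the first multiple of $g_b$ in $I^\theta$. If it does not lie within one $b$-frame, drop it.

\begin{lemma}\label{lem:tidy}
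Each moved execution lies within its interval $I^\theta$, and $\sigma^\theta$ is a tidy schedule. If $\theta$ is uniform in $[0,G)$, where $G$ is a multiple of $F_b$, then each execution of band $b$ is dropped with probability at most $2/K$.
\end{lemma}
\begin{proof}
Let the execution have cost $c$. The length of $I^\theta$ is $(1+2/K)c\geq c+2g_b$. Aligning the start and padding the cost each use less than $g_b$, which proves the containment. The intervals $I^\theta$ are images of the original intervals under a single increasing map. So sets that run together in $\sigma^\theta$ also run together in $\sigma$, and $\sigma^\theta$ is a schedule. It is tidy by construction. An execution is dropped only if $I^\theta$ contains a multiple of $F_b$. This has probability at most $(1+2/K)c/F_b\leq2/K$.
\end{proof}

\subsection{Approximating CPDS by recursion}

A \emph{context} is a pair $(X,b)$, where $b\in\mathbb Z\cup\{\infty\}$ and $X\in\cI$ contains only sets of bands at least $b$. We think of $X$ as the long sets that are already running. A schedule \emph{fits} $(X,b)$ if it uses only bands smaller than $b$ and, at every moment, its running sets together with $X$ form a member of $\cI$.

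A \emph{block} is a schedule $\beta$ together with a length $\ell>0$ such that $\beta$ lies within $[0,\ell)$. Its \emph{density} with respect to $R$ is $w(\cov(\beta,R))/\ell$. An \emph{$a$-pattern} is a block $P$, possibly without executions, with the following properties: all its sets have band $a$, its start times and its length are multiples of $g_a$, and its length is at most $F_a$. The \emph{cells of $P$} are the $a$-cells in $[0,\ell)$. The same sets of $P$ run throughout a cell $z$, and we denote them by $P(z)$.

We use two mutually recursive procedures. $\Dense$ finds a dense block in a given context. $\Fill$ completes a pattern with shorter sets. It receives a target set $R_z\subseteq\cU$ for each cell $z$, and it records in $Y$ the targets that it has covered.

\begin{algorithm}[H]
\caption{$\Dense(i,X,b,R)$}
\lIf{$i=0$}{\Return an empty block}
Let $\Dense(i-1,X,b,R)$ be the first candidate\;
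\For{each band $a<b$ that contains a set, and each $a$-pattern $P$ that fits $(X,b)$}{
Let $R_z\gets R\setminus\cov(P)$ for every cell $z$ of $P$\;
Add the candidate $\Fill(i-1,X,P,(R_z)_z)$\;
}
\Return a candidate of maximum density with respect to $R$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Fill(i,X,P,(R_z)_z)$, where $P$ is an $a$-pattern}
Let $Y\gets\emptyset$ and divide each cell of $P$ into $K$ slots of length $g_a/K$\;
\For{round $j=1,\dots,K$}{
\For{each cell $z$ of $P$}{
\While{the unused part of slot $j$ of $z$ has length at least $g_a/K^2$}{
$\beta\gets\Dense(i,X\cup P(z),a,R_z\setminus Y)$\;
\lIf{$\cov(\beta,R_z\setminus Y)=\emptyset$}{leave the while loop}
Place $\beta$ at the beginning of the unused part\;
$Y\gets Y\cup\cov(\beta,R_z)$\;
}}}
\Return $P$ with all placed blocks, as a block of the same length as $P$\;
\end{algorithm}

Every block placed by $\Fill$ has the length of a pattern of band below $a$. This length is at most $F_{a-1}=g_a/K^2$, so the block stays inside its slot. It follows by induction that the output of $\Dense(i,X,b,R)$ fits $(X,b)$.

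Let $\lambda_0=q_0=0$, and for $i\geq1$ let
\[
\lambda_i=1+\lambda_{i-1}q_{i-1},\qquad q_i=\Bigl(1+\frac{K-1}{K^2\lambda_i}\Bigr)^{-K}.
\]
By induction on $i\geq1$, we have $\lambda_i\to\Lambda_i$ and $q_i\to e^{-1/\Lambda_i}$ as $K\to\infty$. We will prove the following statement for every $i\geq0$.
\begin{quote}
$(\mathrm D_i)$\ \ If $\Dense(i,X,b,R)$ returns a block of density $\gamma$, then every tidy schedule $\sigma$ of depth at most $i$ that fits $(X,b)$ satisfies
\[
w(\cov(\sigma,R))\leq\lambda_i\cdot\gamma\cdot|\sigma|.
\]
\end{quote}

\begin{lemma}\label{lem:fill}
Assume $(\mathrm D_i)$ and let $P$ be an $a$-pattern. For each cell $z$ of $P$, let $\sigma_z$ be a tidy schedule of depth at most $i$ that fits $(X\cup P(z),a)$ and has $|\sigma_z|\leq g_a$. Let $B=\bigcup_z\cov(\sigma_z,R_z)$. Then $\Fill(i,X,P,(R_z)_z)$ ends with
\[
w(Y)\geq(1-q_i)\cdot w(B).
\]
\end{lemma}
\begin{proof}
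If $i=0$, then $B=\emptyset$. So let $i\geq1$ and put $\rho=(K-1)/(K^2\lambda_i)$. Fix a round, and let $Y^-$ and $Y^+$ be the values of $Y$ before and after it.

Consider a cell $z$. Every call made for $z$ in this round has a target set that contains $R_z\setminus Y^+$. By $(\mathrm D_i)$, it returns a block of density at least
\[
\frac{w(\cov(\sigma_z,R_z\setminus Y^+))}{\lambda_i\,g_a}.
\]
If some call returns density zero, then this quantity is zero. Otherwise the placed blocks have total length more than $(K-1)g_a/K^2$, and each of them increases $w(Y)$ by its density times its length. In both cases, the cell $z$ increases $w(Y)$ by at least $\rho\cdot w(\cov(\sigma_z,R_z\setminus Y^+))$.

The union of the sets $\cov(\sigma_z,R_z\setminus Y^+)$ is $B\setminus Y^+$. Summing over the cells gives
\[
w(Y^+)-w(Y^-)\geq\rho\cdot w(B\setminus Y^+)\geq\rho\cdot\bigl(w(B)-w(Y^+)\bigr).
\]
Hence $w(B)-w(Y^+)\leq(w(B)-w(Y^-))/(1+\rho)$. After $K$ rounds we have $w(B)-w(Y)\leq(1+\rho)^{-K}w(B)=q_i\,w(B)$.
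\end{proof}

\begin{lemma}\label{lem:dense}
Statement $(\mathrm D_i)$ holds for every $i\geq0$.
\end{lemma}
\begin{proof}
A schedule of depth $0$ is empty, so $(\mathrm D_0)$ holds. Assume $(\mathrm D_i)$. Let $\gamma$ be the density returned by $\Dense(i+1,X,b,R)$, and let $\sigma$ be a tidy schedule of depth at most $i+1$ that fits $(X,b)$.

We first decompose $\sigma$. Call an execution \emph{outer} if no execution of a higher band overlaps it. An execution of band $a$ lies within one $a$-frame, while the interval of an execution of a higher band is a union of $a$-frames. So if the two overlap, then the second contains the first. Consequently, at every busy moment the outer executions that are running are exactly those of the highest running band. Let $\sigma'$ be obtained from $\sigma$ by deleting the outer executions. It is tidy, it fits $(X,b)$, and its depth is at most $i$.

A \emph{cluster} is a connected component of the graph on the outer executions in which overlapping executions are adjacent. Overlapping outer executions have the same band and lie in the same frame. Thus a cluster $P$ has a single band $a$. The union of its intervals, which we call its \emph{span}, is an interval made of $a$-cells within one $a$-frame. Let $\ell_P$ be the length of the span. After translation to time $0$, the cluster is an $a$-pattern of length $\ell_P$ that fits $(X,b)$. The spans partition the busy moments, so $\sum_P\ell_P=|\sigma|$.

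An execution of $\sigma'$ that meets the span of $P$ has band smaller than $a$. It therefore lies within one cell $z$ of $P$. Let $\sigma_z$ consist of the executions of $\sigma'$ in $z$. These schedules satisfy the assumptions of Lemma~\ref{lem:fill}. The candidate built from $P$ has density at most $\gamma$, so
\[
\gamma\cdot\ell_P\geq w(\cov(P,R))+(1-q_i)\cdot w\Bigl(\bigcup_z\cov\bigl(\sigma_z,R\setminus\cov(P)\bigr)\Bigr).
\]
Let $A$ be the set of elements of $R$ covered by outer executions, and let $B=\cov(\sigma,R)\setminus A$. For some cluster, each element of $A$ is counted in the first term. For some cluster, each element of $B$ is counted in the second term. Summing over the clusters gives
\begin{equation}\label{eq:with}
w(A)+(1-q_i)\cdot w(B)\leq\gamma\cdot|\sigma|.
\end{equation}

The first candidate also has density at most $\gamma$. Since $B\subseteq\cov(\sigma',R)$ and $|\sigma'|\leq|\sigma|$, statement $(\mathrm D_i)$ applied to $\sigma'$ gives
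\begin{equation}\label{eq:without}
w(B)\leq\lambda_i\cdot\gamma\cdot|\sigma|.
\end{equation}
Adding $q_i$ times~\eqref{eq:without} to~\eqref{eq:with}, we obtain
\[
w(\cov(\sigma,R))=w(A)+w(B)\leq(1+\lambda_iq_i)\cdot\gamma\cdot|\sigma|=\lambda_{i+1}\cdot\gamma\cdot|\sigma|,
\]
which is $(\mathrm D_{i+1})$.
\end{proof}

\begin{theorem}\label{thm:pds}
For fixed $m$ and $\epsilon>0$, CPDS has a deterministic polynomial-time $(\Lambda_h+\epsilon)$-approximation algorithm.
\end{theorem}
\begin{proof}
Run $\Dense(h,\emptyset,\infty,R)$ for each of the $K$ offsets. Return the schedule of the densest block, and let $\gamma$ be the density of this block. The makespan of a block is at most its length, so the returned schedule has value at least $\gamma$.

Let $\sigma^*$ be optimal. Choose $r$ uniformly at random, and obtain $\sigma$ from $\sigma^*$ by deleting the sets without a band. Then choose $\theta$ uniformly in $[0,G)$, where $G$ is a multiple of $F_b$ for every band $b$ that contains a set. By Lemma~\ref{lem:tidy}, each execution of $\sigma^*$ is missing from $\sigma^\theta$ with probability at most $4/K+2/K$. So for some $r$ and $\theta$,
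\[
w(\cov(\sigma^\theta,R))\geq(1-6/K)\cdot w(\cov(\sigma^*,R)).
\]
The same lemma gives $|\sigma^\theta|\leq(1+2/K)\Cmax(\sigma^*)$. By $(\mathrm D_h)$,
\[
\Delta(\sigma^*,R)\leq\lambda_h\cdot\frac{1+2/K}{1-6/K}\cdot\gamma .
\]
The factor in front of $\gamma$ is at most $\Lambda_h+\epsilon$ for a sufficiently large constant $K$.

It remains to bound the running time. At most $k$ bands contain a set. A pattern has at most $K^K$ cells, and it is determined by its length and by the member of $\cI$ that starts at the beginning of each cell. So there are at most $K^K|\cI|^{K^K}$ patterns per band. Every call made by $\Fill$ either adds an element to $Y$ or ends the work on a slot, so $\Fill$ makes at most $n+K^{K+1}$ calls. The recursion has $h$ levels, and all numbers have polynomially many bits. Hence the running time is polynomial.
\end{proof}

\subsection{Main Results}

Theorems~\ref{thm:scheme} and~\ref{thm:pds} give the algorithmic half of Theorem~\ref{thm:main}.

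\begin{corollary}\label{cor:alg}
For fixed $m$ and $\epsilon>0$, CPMSSC has a deterministic polynomial-time $(4\Lambda_h+\epsilon)$-approximation algorithm.
\end{corollary}

\section{Due dates}\label{sec:due}

Now let each element $u$ have a positive integer due date $d(u)$. Let $\OPT$ be the maximum, over all schedules, of the weight of the elements with $\ct(\sigma,u)\leq d(u)$. We group the due dates into the same bands as the costs, and we treat each band with $\Fill$.

\begin{algorithm}[H]
\caption{Covering with due dates, for one offset $r$}\label{alg:due}
\For{each band $b$ that contains a due date}{
Let $\cU_b$ be the set of elements whose due date is in band $b$\;
\For{each $b$-pattern $P$ of length $F_b$}{
$A_P\gets\{u\in\cU_b:\ P\text{ covers }u\text{ by time }(1+4/K)d(u)\}$\;
$R_z\gets\{u\in\cU_b\setminus A_P:\ z\text{ ends by time }(1+4/K)d(u)\}$ for each cell $z$\;
Run $\Fill(h,\emptyset,P,(R_z)_z)$ and \emph{credit} the resulting block with $A_P\cup Y$\;
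}
Let $\beta_b$ be the block with the largest credited weight\;
}
\Return the concatenation of the blocks $\beta_b$ in increasing order of $b$\;
\end{algorithm}

\begin{theorem}\label{thm:due}
For fixed $m$ and $\epsilon>0$, one can compute in deterministic polynomial time a schedule $\pi$ such that the elements with $\ct(\pi,u)\leq(1+\epsilon)d(u)$ have weight at least $(1-e^{-1/\Lambda_h}-\epsilon)\cdot\OPT$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:due} for every offset, and keep the schedule with the largest total credited weight. The running time is polynomial, as in Theorem~\ref{thm:pds}.

An element $u$ credited to $\beta_b$ is covered within $(1+4/K)d(u)$ time units of the start of $\beta_b$. The earlier blocks have total length at most $\sum_{a<b}F_a\leq g_b\leq d(u)/K$. So $u$ is covered by time $(1+5/K)d(u)$.

To bound the credited weight, fix an optimal schedule. For each element $u$ that it covers on time, fix a \emph{witness}: an execution that covers $u$ and finishes by $d(u)$. Fix $r$ and $b$, and let $\sigma$ consist of those witnesses of elements of $\cU_b$ whose sets have a band. These bands are at most $b$, since the cost of a witness is at most the due date.

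Choose $\theta$ uniformly in $[0,g_b)$. By Lemma~\ref{lem:tidy}, the moved witness of $u\in\cU_b$ finishes by
\[
g_b+(1+2/K)d(u)\leq(1+3/K)d(u)<F_b.
\]
So no witness of band $b$ is dropped. A witness of a lower band is dropped with probability at most $2/K$, because $g_b$ is a multiple of its frame length. Say that $u\in\cU_b$ \emph{survives} if its witness is present in $\sigma^\theta$.

The executions of band $b$ in $\sigma^\theta$ form a $b$-pattern $P$ of length $F_b$. Each remaining execution lies in one cell $z$ of $P$, and we let $\sigma_z$ consist of those in $z$. Consider a surviving element $u\notin A_P$. Its witness lies in some $\sigma_z$, and the cell $z$ ends by $(1+3/K)d(u)+g_b\leq(1+4/K)d(u)$. Hence $u\in\cov(\sigma_z,R_z)$. By Lemmas~\ref{lem:fill} and~\ref{lem:dense}, the weight credited to $\beta_b$ is at least $1-q_h$ times the weight of the surviving elements of $\cU_b$.

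Now choose $r$ uniformly as well. An on-time element fails to survive only if its due date has no band, its witness has no band, or its witness is dropped. This has probability at most $10/K$. So for some offset the total credited weight is at least $(1-10/K)(1-q_h)\cdot\OPT$. The theorem follows by taking $K$ large enough.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}

We use the following form of Feige's theorem~\cite{Feige}.

\begin{proposition}[{\cite[Proposition~3.2]{EFS}}]\label{prop:feige}
Fix $0<\eta<1/e$. Given a finite set $V$, a family $\cA$ of subsets of $V$ and a positive integer $\kappa$, it is $NP$-hard to distinguish between the following cases.
\begin{itemize}
\item \textsc{Yes:} some $\kappa$ sets of $\cA$ cover $V$.
\item \textsc{No:} for every $j\geq0$, any $j$ sets of $\cA$ leave at least an $e^{-j/\kappa}-\eta$ fraction of $V$ uncovered.
\end{itemize}
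\end{proposition}

In~\cite{EFS} the \textsc{No} case is stated for $j\leq M\kappa$, where $M>1$ is any constant. For $M=\ln(1/\eta)$ the bound is trivial for all larger $j$. We may assume that $\kappa\leq|\cA|$ and that $\cA$ covers $V$.

\begin{lemma}\label{lem:thin}
In the \textsc{No} case, let $A_1,\dots,A_p\in\cA$, with repetitions allowed, and let $y_1,\dots,y_p\geq0$. Then
\[
\frac1{|V|}\sum_{v\in V}\exp\Bigl(-\sum_{j:\,v\in A_j}y_j\Bigr)\geq\exp\Bigl(-\frac1\kappa\sum_{j=1}^p(1-e^{-y_j})\Bigr)-\eta.
\]
\end{lemma}
\begin{proof}
Select each index $j$ independently with probability $1-e^{-y_j}$, and let $Z$ be the number of selected indices. The left-hand side is the expected fraction of $V$ that the selected sets leave uncovered. It is at least $\mathbb E[e^{-Z/\kappa}]-\eta$, which is at least $e^{-\mathbb E[Z]/\kappa}-\eta$ by convexity.
\end{proof}

\subsection{A recursive instance}

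We build instances $J_1,\dots,J_h$ on identical machines with a conflict graph. The universe $\cU_i$ of $J_i$ has weights $w_i$ of total value $1$. Write $T_i=\kappa^i$.

The instance $J_1$ has the universe $V$ with uniform weights and the sets $\cA$ with unit costs. Any two of its sets are in conflict.

Given $J_i$, let $\mu_i=\Lambda_i/\Lambda_{i+1}$, which lies in $(0,1)$ by Lemma~\ref{lem:growth}. Fix a rational constant $\tilde\mu_i\in(0,1)$ with $|\tilde\mu_i-\mu_i|\leq\eta$. The instance $J_{i+1}$ is defined as follows.
\begin{itemize}
\item Its universe is the disjoint union of $V$ and $V\times\cU_i$. An element $v\in V$ has weight $(1-\tilde\mu_i)/|V|$, and a pair $(v,u)$ has weight $\tilde\mu_i\,w_i(u)/|V|$.
\item For each $A\in\cA$ there is a \emph{long} set of cost $T_i$, which covers $A\subseteq V$.
\item For each $A\in\cA$ and each set $S$ of $J_i$ there is a \emph{short} set $(A,S)$ of cost $c(S)$, which covers $A\times S$.
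\item In both cases we call $A$ the \emph{label} of the set. Sets with different labels are in conflict. The sets $(A,S)$ and $(A,S')$ are in conflict if $S$ and $S'$ are in conflict in $J_i$. There are no other conflicts.
\end{itemize}

By induction, the costs in $J_i$ belong to $\{1,\kappa,\dots,\kappa^{i-1}\}$, and a conflict-free family has at most $i$ sets. So $J_h$ has at most $s$ distinct costs, and $m$ machines suffice for any conflict-free family. Since $h$ is constant, $J_h$ has polynomial size.

\begin{lemma}\label{lem:gap}
In the \textsc{Yes} case, some schedule of makespan at most $T_i$ covers the universe of $J_i$. In the \textsc{No} case, every schedule $\sigma$ of $J_i$ leaves uncovered a weight of at least
\[
\exp\Bigl(-\frac{|\sigma|}{\Lambda_iT_i}\Bigr)-2i\eta.
\]
\end{lemma}
\begin{proof}
For $i=1$ this is Proposition~\ref{prop:feige}, because $\sigma$ has exactly $|\sigma|$ executions. Assume the lemma for $i$, and write $\Lambda=\Lambda_i$ and $\mu=\mu_i$.

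In the \textsc{Yes} case, take $\kappa$ sets that cover $V$ and run the corresponding long sets one after another. Beside the long set with label $A$, run the covering schedule of $J_i$ with each $S$ replaced by $(A,S)$. This covers the universe by time $\kappa T_i=T_{i+1}$.

In the \textsc{No} case, let $\sigma$ be a schedule of $J_{i+1}$. At each moment all running sets have the same label, and at most one of them is long. Let $L$ be the number of executions of long sets. For $A\in\cA$, let $y_AT_i$ be the total time during which short sets with label $A$ run and no long set runs. With $y=\sum_Ay_A$ we have
\[
|\sigma|=(L+y)\,T_i.
\]
Only long sets cover elements of $V$, so the uncovered fraction of $V$ is at least
\begin{equation}\label{eq:top}
e^{-L/\kappa}-\eta.
\end{equation}

Next, fix $v\in V$. Take the executions of short sets $(A,S)$ with $v\in A$, and replace each $(A,S)$ by $S$. Overlapping executions have the same label, so the result is a schedule $\sigma^v$ of $J_i$. The pair $(v,u)$ is covered by $\sigma$ if and only if $u$ is covered by $\sigma^v$. Let $L_v$ be the number of executions of long sets whose label contains $v$. Then
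\[
|\sigma^v|\leq\Bigl(L_v+\sum_{A\ni v}y_A\Bigr)T_i.
\]
By the induction hypothesis, the uncovered fraction of the weight of $V\times\cU_i$ is at least
\[
\frac1{|V|}\sum_{v\in V}\exp\Bigl(-\frac{L_v}{\Lambda}-\sum_{A\ni v}\frac{y_A}{\Lambda}\Bigr)-2i\eta.
\]
We apply Lemma~\ref{lem:thin} with one entry of value $1/\Lambda$ for each execution of a long set, and one entry of value $y_A/\Lambda$ for each $A\in\cA$. Since $1-e^{-y_A/\Lambda}\leq y_A/\Lambda$, the fraction above is at least
\begin{equation}\label{eq:bottom}
\exp\Bigl(-\frac{L(1-e^{-1/\Lambda})+y/\Lambda}{\kappa}\Bigr)-(2i+1)\eta.
\end{equation}

The uncovered weight is the average of the two uncovered fractions with coefficients $1-\tilde\mu_i$ and $\tilde\mu_i$. Replacing $\tilde\mu_i$ by $\mu$ changes it by at most $\eta$. By~\eqref{eq:top}, \eqref{eq:bottom} and the convexity of the exponential function, the uncovered weight is at least
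\[
\exp\Bigl(-\frac{L\,(1-\mu e^{-1/\Lambda})+y\,\mu/\Lambda}{\kappa}\Bigr)-(2i+2)\eta.
\]
The recurrence makes the two coefficients equal:
\[
1-\mu e^{-1/\Lambda}=\frac{\Lambda_{i+1}-\Lambda e^{-1/\Lambda}}{\Lambda_{i+1}}=\frac1{\Lambda_{i+1}}=\frac\mu\Lambda.
\]
So the exponent equals $-(L+y)/(\kappa\Lambda_{i+1})=-|\sigma|/(\Lambda_{i+1}T_{i+1})$, as required.
\end{proof}

\subsection{The lower bounds}

The next theorem, together with Corollary~\ref{cor:alg}, proves Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hard}
For fixed $m$, $s$ and $\epsilon>0$, it is $NP$-hard to approximate CPMSSC within $4\Lambda_h-\epsilon$. This holds for identical machines with a conflict graph, uniform weights and polynomially bounded costs.
\end{theorem}
\begin{proof}
Let $N$ be a large constant, let $H_N$ be the $N$-th harmonic number, and set $\eta=1/(4hN)$. Write $T=T_h$ and $\Lambda=\Lambda_h$. Take $N$ disjoint copies of $J_h$, and multiply the weights of copy $p$ by $1/p^2$. Sets from different copies are in conflict.

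In the \textsc{Yes} case we cover the copies in order. The cost is at most $\sum_{p}pT/p^2=TH_N$.

In the \textsc{No} case, consider any schedule. Let $j\in\{1,\dots,N\}$ and $t\leq2j\Lambda T$. Let $x_p\Lambda T$ be the busy time of the executions of copy $p$ that finish by time $t$. Different copies never run together, so $\sum_px_p\leq2j$. By Lemma~\ref{lem:gap} and $\sum_pp^{-2}<2$, the weight uncovered at time $t$ is at least
\begin{equation}\label{eq:lagrange}
\sum_{p=1}^N\frac{e^{-x_p}}{p^2}-4h\eta\ \geq\ \sum_{p=1}^N\Bigl(\frac{e^{-x_p}}{p^2}+\frac{x_p}{j^2}\Bigr)-\frac2j-\frac1N.
\end{equation}
The minimum of $e^{-x}/p^2+x/j^2$ over $x\geq0$ equals $(1+2\ln(j/p))/j^2$ if $p\leq j$, and $1/p^2$ if $p>j$. Using $j!\leq e\,j^{j+1/2}e^{-j}$, we get
\[
\sum_{p\leq j}\frac{1+2\ln(j/p)}{j^2}\geq\frac{3j-2-\ln j}{j^2}.
\]
Moreover,
\[
\sum_{j<p\leq N}\frac1{p^2}\geq\frac1{j+1}-\frac1{N+1}\geq\frac1j-\frac1{j^2}-\frac1N.
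\]
So~\eqref{eq:lagrange} is at least $2/j-(3+\ln j)/j^2-2/N$. We apply this bound for $t$ between $2(j-1)\Lambda T$ and $2j\Lambda T$, and we sum over $j$. By~\eqref{eq:cost} and $\sum_{j\geq1}(3+\ln j)/j^2<6$, the cost is at least
\[
2\Lambda T\,(2H_N-6-2)=4\Lambda T\,(H_N-4).
\]
The ratio between the two cases is at least $4\Lambda(1-4/H_N)$, which exceeds $4\Lambda-\epsilon$ for large $N$.

The costs are at most $\kappa^{h-1}$. The weights have a common denominator of size $\cO(|V|^h)$. They can therefore be made uniform by replacing each element with polynomially many twins.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $m$, $s$ and $\epsilon>0$, and assume $P\neq NP$. Then the following hold, even for identical machines with a conflict graph.
\begin{itemize}
\item CPDS has no polynomial-time $(\Lambda_h-\epsilon)$-approximation algorithm.
\item There is a $\delta>0$ for which no polynomial-time algorithm always covers weight $(1-e^{-1/\Lambda_h}+\epsilon)\cdot\OPT$ within $1+\delta$ times the due dates. This holds even if all due dates are equal.
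\end{itemize}
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:scheme} and~\ref{thm:hard}. For the second, give every element of $J_h$ the due date $T_h$. By Lemma~\ref{lem:gap}, $\OPT=1$ in the \textsc{Yes} case. In the \textsc{No} case, the weight covered by time $(1+\delta)T_h$ is at most $1-e^{-(1+\delta)/\Lambda_h}+2h\eta$. This is less than $1-e^{-1/\Lambda_h}+\epsilon$ when $\delta$ and $\eta$ are small enough.
\end{proof}

\section{Conclusions and open problems}

For every fixed number of machines, and assuming $P\neq NP$, we have found the thresholds of three covering problems with conflicts. They are $4\Lambda_m$ for the min-sum objective, $\Lambda_m$ for density, and the fraction $1-e^{-1/\Lambda_m}$ for due dates relaxed by an arbitrarily small factor. Each of them is the single-machine threshold with time slowed down by the factor $\Lambda_m$.

Several questions remain. The exponent of our running time is a very large function of $m$ and $\epsilon$, and it would be useful to know which ratios practical algorithms can reach. We do not know whether Theorem~\ref{thm:due} holds when the due dates must be met exactly. Finally, one may consider an unbounded number of machines divided into groups of size at most $h$, with conflicts only inside the groups. The lower bound $4\Lambda_h$ applies there as well, and we leave open whether it can be matched.

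\begin{thebibliography}{99}

\bibitem{ADS}
Azar, Y., Das, R., Sun, H.: Multidimensional resource scheduling with small demands. arXiv:2609.39349 (2026)

\bibitem{BC}
Baker, B.S., Coffman, E.G.: Mutual exclusion scheduling. Theoretical Computer Science \textbf{162}(2), 225--243 (1996)

\bibitem{BBHST}
Bar-Noy, A., Bellare, M., Halld\'orsson, M.M., Shachnai, H., Tamir, T.: On chromatic sums and distributed resource allocation. Information and Computation \textbf{140}(2), 183--202 (1998)

\bibitem{CCC}
Charikar, M., Chekuri, C., Cheung, T., Dai, Z., Goel, A., Guha, S., Li, M.: Approximation algorithms for directed Steiner problems. Journal of Algorithms \textbf{33}(1), 73--91 (1999)

\bibitem{CP}
Chekuri, C., P\'al, M.: A recursive greedy algorithm for walks in directed graphs. In: FOCS, pp. 245--253 (2005)

\bibitem{EHKR}
Even, G., Halld\'orsson, M.M., Kaplan, L., Ron, D.: Scheduling with conflicts: online and offline algorithms. Journal of Scheduling \textbf{12}(2), 199--224 (2009)

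\bibitem{EFS}
Ezra, T., Feldman, M., Schlesinger, M.: On the (in)approximability of combinatorial contracts. In: ITCS (2024). Full version: arXiv:2311.18425

\bibitem{Feige}
Feige, U.: A threshold of $\ln n$ for approximating set cover. Journal of the ACM \textbf{45}(4), 634--652 (1998)

\bibitem{FLT}
Feige, U., Lov\'asz, L., Tetali, P.: Approximating min sum set cover. Algorithmica \textbf{40}(4), 219--234 (2004)

\bibitem{GHKS}
Gandhi, R., Halld\'orsson, M.M., Kortsarz, G., Shachnai, H.: Improved bounds for scheduling conflicting jobs with minsum criteria. ACM Transactions on Algorithms \textbf{4}(1) (2008)

\bibitem{GG}
Garey, M.R., Graham, R.L.: Bounds for multiprocessor scheduling with resource constraints. SIAM Journal on Computing \textbf{4}(2), 187--200 (1975)

\bibitem{HK}
Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: STOC, pp. 585--594 (2003)

\bibitem{HHL}
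Happach, F., Hellerstein, L., Lidbetter, T.: A general framework for approximating min sum ordering problems. INFORMS Journal on Computing \textbf{34}(3), 1437--1452 (2022)

\bibitem{HM}
Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM \textbf{32}(1), 130--136 (1985)

\bibitem{MBMW}
Munagala, K., Babu, S., Motwani, R., Widom, J.: The pipelined set cover problem. In: ICDT, pp. 83--98 (2005)

\bibitem{SGK}
Streeter, M., Golovin, D., Krause, A.: Online learning of assignments. In: NIPS (2009)

\bibitem{Szy}
Szyfelbein, M.: Min-sum set cover on parallel machines. arXiv:2604.11388 (2026)

\end{thebibliography}

\end{document}
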